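\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Ld}{\mathcal{L}_d}
\newcommand{\Lq}{\mathcal{L}_q}
\newcommand{\nub}{{\bm{\nu}}}
\newcommand{\lamb}{{\bm{\lambda}}}
\newcommand{\sig}{{\bm{\sigma}}}
\newcommand{\del}{{\bm{\delta}}}
\newcommand{\xo}{\mathbf{x}^{\mathrm{o}}}
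\newcommand{\ran}{\operatorname{ran}}

\title{\LARGE\bf A Short Proof of Linear Convergence for Distributed Compressed Optimization with Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the linear convergence of the saddle-point algorithm of Ren, Wang, Wu and Shi, which solves distributed optimization problems with local equality constraints using spatio-temporal (ST) compressors. The proof consists of one contraction estimate and one induction. The original statement needs a correction: as printed it is false, and an ST compressor is exhibited for which the algorithm diverges for all stepsizes. The theorem is proved for the unchanged algorithm whenever the stability of the compressor is robust to perturbations, a property that the original proof uses tacitly and that the standard compressors have. It is also proved for every ST compressor when the primal and dual states are updated periodically. For coupled equality constraints, the original algorithm is shown to miss the optimum even without compression, and the same proof is applied to a corrected algorithm.
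\end{abstract}

\section{Introduction}

Networks of sensors, generators or learning agents often have to agree on a decision that minimizes a sum of private costs. A standard approach treats agreement as a linear constraint and runs the saddle-point dynamics of \cite{AHU} on the resulting Lagrangian, as in \cite{WE}. Further linear equality constraints, whether held locally or coupled across the agents, only add multipliers. A recent account of these methods can be found in \cite{WS}.

With exact communication, their linear convergence is well understood. In \cite{QL}, it is derived from a quadratic Lyapunov function with a primal-dual cross term, for a constraint matrix of full row rank. In \cite{AS}, the rank condition is avoided by keeping the multiplier in the range of that matrix. By \cite[Proposition 3.6]{EXTRA}, a consensus penalty makes it enough for the sum of the costs to be strongly convex.

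When bandwidth is limited, linear convergence can be retained by compressing the difference between each state and a filter that tracks it \cite{LEAD,Liao,Yi}. The spatio-temporal (ST) compressors of \cite{ST} form a broad class for this purpose, defined by a linear growth bound and the exponential stability of an induced system. Ren, Wang, Wu and Shi \cite{RWWS} combine them with a saddle-point algorithm for local equality constraints. Their main result, \cite[Theorem 1]{RWWS}, asserts linear convergence for every ST compressor. Its proof, the only one we know of, passes through an auxiliary continuous-time system, LaSalle's invariance principle, a second choice of the optimal multipliers, two converse Lyapunov functions and a composite Lyapunov function with four terms.

In this paper, we revisit that theorem and contribute in two respects. First, we give a proof that uses none of those steps. We merge all multipliers into a single residual, show that the uncompressed step contracts a fixed norm, and bound the optimization error and the filter error together by induction. Second, we correct the statement, which cannot be proved as printed because it is false (Proposition~\ref{prop:DE}). We prove its full conclusion under either of two repairs (Theorem~\ref{thm:DE}). One keeps the algorithm and assumes the robustness of the compressor that the proof in \cite{RWWS} uses without stating it. The other keeps the whole class of ST compressors and updates the primal and dual states periodically. The companion result for coupled constraints, \cite[Theorem 2]{RWWS}, fails for a different reason and is repaired as well (Proposition~\ref{prop:CE} and Theorem~\ref{thm:CE}).

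The individual tools are known. The cross term comes from \cite{QL}, the restriction to a range space from \cite{AS}, and the use of the consensus penalty from \cite{EXTRA}. Our robustness condition is a finite-step input-to-state stability estimate of the kind studied in \cite{GW}, and the induction is an elementary form of the geometrically weighted small-gain argument of \cite{NOS}. The closest general result we know is the timescale-separation theorem of \cite{Carn}, which also compares two scalar errors. It requires the fast system to contract a fixed norm at every step, which excludes, for example, sending one coordinate per round. That exponential stability of a discontinuous system need not survive small inputs is known from \cite{LHT}. Our counterexample shows that the algorithm itself can generate such inputs.

\medskip
\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, and $[\mathbf{a};\mathbf{b}]$ for stacked column vectors. The $j$-th coordinate of $\sv$ is $s^{(j)}$. The range and the pseudoinverse of a matrix $\Hb$ are $\ran\Hb$ and $\Hb^\dagger$. Rounds are indexed by $k=0,1,\dots$.

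\section{Problem Formulation}

\subsection{Constrained Distributed Optimization}

Let $n\ge2$ agents communicate over a fixed, undirected and connected weighted graph. Its Laplacian $\mathbf{L}$ is symmetric positive semidefinite, with kernel spanned by the all-ones vector $\mathbf{1}_n$ and smallest positive eigenvalue $\lambda_2$. Agent $i$ holds a cost $f_i:\R^d\to\R$, a matrix $\Ab_i\in\R^{q\times d}$ and a vector $\bb_i\in\R^q$. Put
\begin{gather*}
\xb=[\xb_1;\dots;\xb_n],\qquad F(\xb)=\sum_{i=1}^nf_i(\xb_i),\qquad \bb=[\bb_1;\dots;\bb_n],\\
\Ab=\mathrm{blkdiag}(\Ab_1,\dots,\Ab_n),\qquad \Ld=\mathbf{L}\otimes\Ib_d,\qquad \Lq=\mathbf{L}\otimes\Ib_q .
\end{gather*}
The two problems of \cite{RWWS} are as follows.
\begin{itemize}
\item[P1)] Distributed linear equality constraints (DLEC-DO):
\begin{equation}\label{eq:P1}
\min F(\xb)\quad\text{s.t.}\quad \Ld\xb=\mathbf{0},\quad \Ab\xb=\bb .
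\end{equation}
\item[P2)] Coupled linear equality constraints (CLEC-DO):
\begin{equation}\label{eq:P2}
\min F(\xb)\quad\text{s.t.}\quad \Ld\xb=\mathbf{0},\quad \sum_{i=1}^n(\Ab_i\xb_i-\bb_i)=\mathbf{0}.
\end{equation}
\end{itemize}

\begin{assumption}\label{ass}
Each $\nabla f_i$ is $L_f$-Lipschitz, the function $\sum_i f_i$ is $\mu$-strongly convex on $\R^d$, and the problem under consideration is feasible.\hfill$\square$
\end{assumption}

The problem then has a unique solution, denoted by $\xo=\mathbf{1}_n\otimes\xb^\ast$. No rank condition is imposed on $\Ab$, and the individual costs need not be convex. Strong convexity of $F$, as written in \cite{RWWS}, implies that of $\sum_if_i$. The costs themselves are called Lipschitz in \cite{RWWS}. This is incompatible with strong convexity, and the proof there uses the Lipschitz continuity of the gradients.

\subsection{The ST Compressors}

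For a map $\Cb:\R^d\times\mathbb{N}\to\R^d$ and a stepsize $\kappa_0>0$, write $T_k(\sv)=\sv-\kappa_0\Cb(\sv,k)$.

\begin{definition}[ST compressor \cite{ST,RWWS}]\label{def:ST}
The map $\Cb$ is an \emph{ST compressor with $\kappa_0$} if there are $L_c>0$, $\Gamma\ge1$ and $\rho\in(0,1)$ such that
\begin{itemize}
\item[i)] $\|\Cb(\sv,k)\|\le L_c\|\sv\|$ for all $\sv$ and $k$;
\item[ii)] $\|T_{k+j-1}\circ\dots\circ T_k(\sv)\|\le\Gamma\rho^j\|\sv\|$ for all $\sv$, $k$ and $j\ge1$.\hfill$\square$
\end{itemize}
\end{definition}

Property ii) describes the error of a filter that tracks a constant state. In an algorithm the state moves, and the error obeys the perturbed recursion
\begin{equation}\label{eq:pert}
\sv_{k+1}=T_k(\sv_k)+\del_k .
\end{equation}

\begin{definition}\label{def:rob}
An ST compressor is \emph{robust} if there are an integer $N\ge1$ and $\gamma>0$ such that all sequences obeying \eqref{eq:pert} satisfy, for every $k$,
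\begin{equation}\label{eq:rob}
\|\sv_{k+N}\|\le\tfrac12\|\sv_k\|+\gamma\sum_{j=k}^{k+N-1}\|\del_j\| .
\end{equation}
\end{definition}

Without perturbations, \eqref{eq:rob} follows from ii). The next lemma gives sufficient conditions in general.

\begin{lemma}\label{lem:rob}
An ST compressor with $\kappa_0$ is robust in each of the following cases.
\begin{itemize}
\item[a)] $\Cb(\cdot,k)$ is Lipschitz, uniformly in $k$.
\item[b)] $\|\Cb(\sv,k)/c_0-\sv\|\le\rho_0\|\sv\|$ for all $\sv,k$, where $0\le\rho_0<1$ and $0<\kappa_0c_0\le1$.
\item[c)] There are functions $V_k$ and constants $c_1,c_2,c_3>0$ such that, for all $\sv,\del,k$, we have $\|\sv\|^2\le V_k(\sv)\le c_1\|\sv\|^2$ and
\[
V_{k+1}(T_k(\sv)+\del)\le V_k(\sv)-c_2\|\sv\|^2+c_3\|\del\|(\|\sv\|+\|\del\|).
\]
\end{itemize}
\end{lemma}

{\em Proof:}
a) Let $L\ge1$ be a Lipschitz constant of all $T_k$, and choose $N$ with $\Gamma\rho^N\le\frac12$. After $N$ steps, the perturbed and unperturbed solutions from $\sv_k$ differ by at most $L^{N-1}\sum_{j=k}^{k+N-1}\|\del_j\|$.

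b) Since $T_k(\sv)=(1-\kappa_0c_0)\sv+\kappa_0c_0(\sv-\Cb(\sv,k)/c_0)$, we have $\|\sv_{k+1}\|\le(1-\kappa_0c_0(1-\rho_0))\|\sv_k\|+\|\del_k\|$. Iterating gives \eqref{eq:rob} for large $N$.

c) Young's inequality gives $V_{k+1}(\sv_{k+1})\le\rho_1^2V_k(\sv_k)+c_4^2\|\del_k\|^2$ for some $\rho_1\in(0,1)$ and $c_4>0$. Taking square roots and iterating gives $\|\sv_{k+N}\|\le\sqrt{c_1}\rho_1^N\|\sv_k\|+c_4\sum_{j=k}^{k+N-1}\|\del_j\|$, which implies \eqref{eq:rob} for large $N$.\hfill$\square$

\begin{remark}\rm
Case a) contains the scalarization compressor and all strong ST compressors of \cite{ST}. Case b) contains the contraction compressors listed there, including the top-$k$ sparsifier and the uniform and saturated quantizers. Case c) is the estimate on which the proof in \cite{RWWS} relies. It is established there only for $\del=\mathbf{0}$, in \cite[(19)]{RWWS}, and is then used along the algorithm, where $\del\neq\mathbf{0}$. Lemma~\ref{lem:rob} describes the scope of our theorems and is not used in their proofs.\hfill$\square$
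\end{remark}

\section{Main Results}

\subsection{ST Compressed Optimization with Distributed Linear Equality Constraints}

For each transmitted state $\yb$, agent $i$ keeps a filter $\sig^{\yb}_{i,k}$, and its neighbors use the estimate $\hat\yb_{i,k}$, where
\begin{equation}\label{eq:filter}
\begin{aligned}
\sig^{\yb}_{i,k+1}&=\sig^{\yb}_{i,k}+\kappa_0\Cb(\yb_{i,k}-\sig^{\yb}_{i,k},k),\\
\hat\yb_{i,k}&=\sig^{\yb}_{i,k}+\Cb(\yb_{i,k}-\sig^{\yb}_{i,k},k).
\end{aligned}
\end{equation}
The CDC-DE algorithm of \cite{RWWS} applies \eqref{eq:filter} to $\xb$ and $\lamb$. In stacked form it reads
\begin{equation}\label{eq:DE}
\begin{aligned}
\xb_{k+1}&=\xb_k-\kappa\big(\Ld\hat\xb_k+\Ld\hat\lamb_k+\Ab^T\nub_k+\eta\nabla F(\xb_k)+\Ab^T(\Ab\xb_k-\bb)\big),\\
\nub_{k+1}&=\nub_k+\kappa(\Ab\xb_k-\bb),\\
\lamb_{k+1}&=\lamb_k+\kappa\Ld\hat\xb_k .
\end{aligned}
\end{equation}
According to \cite[Theorem 1]{RWWS}, for every ST compressor there are $\eta,\kappa>0$ for which $\xb_{i,k}$ converges linearly to $\xb^\ast$. This fails even if $\eta$ and $\kappa$ may depend on the initial state.

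\begin{proposition}\label{prop:DE}
There are an instance of DLEC-DO \eqref{eq:P1} with strongly convex quadratic costs, an ST compressor, and an initial state with zero multipliers and zero filters, such that the state $\xb_k$ in CDC-DE \eqref{eq:DE} is unbounded for all $\eta,\kappa>0$.\hfill$\square$
\end{proposition}

Hence either the compressor class or the algorithm has to be adjusted. We say that an algorithm is run \emph{with period $\tau$} if $\kappa$ is replaced by $0$ in the rounds $k$ that are not multiples of $\tau$, while the filters \eqref{eq:filter} run in every round. Let
\[
\eta_0=\frac{\lambda_2\mu}{L_f(\mu+nL_f)},
\]
or $\eta_0=\infty$ if $F$ itself is strongly convex. Our main theorem covers both adjustments.

\begin{theorem}\label{thm:DE}
Consider DLEC-DO \eqref{eq:P1} under Assumption~\ref{ass}. Let $\Cb$ be an ST compressor with $\kappa_0$, let $0<\eta<\eta_0$, and suppose that either
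\begin{itemize}
\item[a)] $\Cb$ is robust and the algorithm is run as written, or
\item[b)] the algorithm is run with a period $\tau$ such that $\Gamma^2\rho^\tau\le\frac12$.
\end{itemize}
Then for every sufficiently small $\kappa>0$ there is $\beta\in(0,1)$ such that CDC-DE \eqref{eq:DE} satisfies $\|\xb_{i,k}-\xb^\ast\|^2=\mathcal{O}(\beta^k)$ for all $i$ and all initial states.\hfill$\square$
\end{theorem}

\subsection{ST Compressed Optimization with Coupled Linear Equality Constraints}

For CLEC-DO \eqref{eq:P2}, we apply \eqref{eq:filter} to $\xb,\lamb,\nub$ and an additional state $\zb\in\R^{nq}$, and consider
\begin{equation}\label{eq:CE}
\begin{aligned}
\xb_{k+1}&=\xb_k-\kappa\big(\Ld\hat\xb_k+\Ld\hat\lamb_k+\Ab^T\nub_k+\eta\nabla F(\xb_k)\big),\\
\nub_{k+1}&=\nub_k+\kappa(\Ab\xb_k-\bb+\Lq\hat\zb_k-\Lq\hat\nub_k),\\
\lamb_{k+1}&=\lamb_k+\kappa\Ld\hat\xb_k,\\
\zb_{k+1}&=\zb_k-\kappa\Lq\hat\nub_k .
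\end{aligned}
\end{equation}
Here $\Cb$ stands for one compressor on $\R^d$ and one on $\R^q$, and hypotheses on $\Cb$ refer to both.

The CDC-CE algorithm of \cite{RWWS} differs from \eqref{eq:CE} in two terms. Its first line is that of \eqref{eq:DE}, including the penalty $\Ab^T(\Ab\xb_k-\bb)$, and its second line lacks $-\Lq\hat\nub_k$. Under a coupled constraint the penalty need not vanish at the optimum, with the following consequence.

\begin{proposition}\label{prop:CE}
There is an instance of CLEC-DO \eqref{eq:P2} with strongly convex quadratic costs for which CDC-CE of \cite{RWWS}, with $\Cb(\sv,k)=\sv$, does not converge to $\xo$ for any $\eta,\kappa>0$ and any initial state.\hfill$\square$
\end{proposition}

We therefore drop the penalty. The added term $-\Lq\hat\nub_k$ turns the multiplier update into the proportional-integral consensus used in \cite{YHL}. It needs no extra communication, since $\Lq\hat\nub_k$ already appears in the update of $\zb$.

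\begin{theorem}\label{thm:CE}
Theorem~\ref{thm:DE} remains true with CLEC-DO \eqref{eq:P2} in place of DLEC-DO \eqref{eq:P1} and algorithm \eqref{eq:CE} in place of CDC-DE \eqref{eq:DE}.\hfill$\square$
\end{theorem}

\section{Conclusion}

We have derived the linear convergence of compressed saddle-point algorithms with distributed or coupled equality constraints from one contraction estimate and one induction. We have also shown that exponential stability of the system induced by the compressor is not sufficient by itself. It becomes sufficient when it is robust, or when the filters are given a fixed number of rounds between updates. We have not optimized the stepsizes, and we do not claim that robustness is necessary for each individual compressor. An exact description of the compressors for which CDC-DE converges is left for future work.

\appendix

\section{Proof of Theorem \ref{thm:DE}}\label{app:DE}

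We prove case a) and deduce case b) at the end. The constants $\ell,K,m,\varepsilon,\alpha,\Lambda$ below depend neither on $\kappa$ nor on the initial state.

\subsection{Error System of CDC-DE}\label{app:err}

Let $\Hb=\Ab^T\Ab+\Ld^2$, and define $\wb_k=[\ub_k;\pb_k]$ by
\[
\ub_k=\xb_k-\xo,\qquad \pb_k=\eta\nabla F(\xo)+\Ab^T\nub_k+\Ld\lamb_k .
\]
The space $\ker\Hb=\ker\Ab\cap\ker\Ld$ consists of the feasible directions of \eqref{eq:P1}, so $\nabla F(\xo)$ is orthogonal to it by optimality. The other two terms of $\pb_k$ are orthogonal to it as well. Hence $\wb_k$ always lies in $W=\R^{nd}\times\ran\Hb$.

Put $D(\ub)=\nabla F(\xo+\ub)-\nabla F(\xo)$ and $G(\ub)=\Ld\ub+\eta D(\ub)+\Ab^T\Ab\ub$, so that $\|G(\ub)\|\le\ell\|\ub\|$ for some $\ell$. Since $\Ld\xo=\mathbf{0}$ and $\Ab\xo=\bb$, \eqref{eq:DE} gives
\begin{align*}
\ub_{k+1}-\ub_k&=-\kappa(G(\ub_k)+\pb_k)-\kappa\Ld(\hat\xb_k-\xb_k+\hat\lamb_k-\lamb_k),\\
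\pb_{k+1}-\pb_k&=\kappa\Hb\ub_k+\kappa\Ld^2(\hat\xb_k-\xb_k),\\
\lamb_{k+1}-\lamb_k&=\kappa\Ld\ub_k+\kappa\Ld(\hat\xb_k-\xb_k).
\end{align*}
Let $e_k$ be the sum of the norms of all filter errors $\yb_{i,k}-\sig^{\yb}_{i,k}$. By i) of Definition~\ref{def:ST}, $\|\hat\yb_k-\yb_k\|\le(1+L_c)e_k$ for each transmitted state $\yb$. The identities above therefore bound $\|\yb_{k+1}-\yb_k\|$ by a constant times $\kappa(\|\wb_k\|+e_k)$. By \eqref{eq:filter}, each filter error obeys \eqref{eq:pert} with $\del_k=\yb_{i,k+1}-\yb_{i,k}$.

Define $\Phi:W\to W$ by $\Phi([\ub;\pb])=[G(\ub)+\pb;-\Hb\ub]$. The first two identities, and \eqref{eq:rob} summed over the filters, now yield a constant $K>0$ such that
\begin{align}
\|\wb_{k+1}-\wb_k+\kappa\Phi(\wb_k)\|&\le K\kappa e_k,\label{eq:slow}\\
e_{k+N}&\le\tfrac12e_k+K\kappa\sum_{j=k}^{k+N-1}(\|\wb_j\|+e_j).\label{eq:fast}
\end{align}

\subsection{Contraction of the Uncompressed Step}\label{app:con}

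We use the following fact twice. For $a,b,c>0$, the quadratic form
\begin{equation}\label{eq:Q}
as^2+\varepsilon(bt^2-2cst-cs^2)
\end{equation}
in $(s,t)$ is positive definite if $0<\varepsilon<ab/(c(b+c))$. Indeed, its $t^2$-coefficient and its determinant $\varepsilon(ab-\varepsilon c(b+c))$ are then positive.

First, split $\ub=\ub^\parallel+\ub^\perp$ with $\ub^\parallel\in\ker\Ld$ and $\ub^\perp\in\ran\Ld$, and let $t=\|\ub^\parallel\|$ and $s=\|\ub^\perp\|$. By Assumption~\ref{ass},
\begin{align*}
\ub^TD(\ub)&=(\ub^\parallel)^TD(\ub^\parallel)+(\ub^\parallel)^T\big(D(\ub)-D(\ub^\parallel)\big)+(\ub^\perp)^TD(\ub)\\
&\ge\tfrac{\mu}{n}t^2-2L_fst-L_fs^2 .
\end{align*}
Since $\ub^T\Ld\ub\ge\lambda_2s^2$ and $\eta<\eta_0$, \eqref{eq:Q} gives $m>0$ with
\begin{equation}\label{eq:mono}
\ub^T(\Ld\ub+\eta D(\ub))\ge m\|\ub\|^2 .
\end{equation}
If $F$ is strongly convex, \eqref{eq:mono} is immediate for every $\eta>0$. In either case $\ub^TG(\ub)\ge m\|\ub\|^2$.

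Second, consider on $W$ the symmetric bilinear form
\[
\langle[\ub;\pb],[\ub';\pb']\rangle=\ub^T\ub'+\pb^T\Hb^\dagger\pb'+\varepsilon(\ub^T\pb'+\pb^T\ub').
\]
It is positive definite for $\varepsilon=0$, hence also for small $\varepsilon>0$. Denote its norm by $|\cdot|$. For $\wb=[\ub;\pb]\in W$ we have $\pb^T\Hb^\dagger\Hb\ub=\pb^T\ub$, and so
\[
\langle\wb,\Phi(\wb)\rangle=\ub^TG(\ub)+\varepsilon\big(\|\pb\|^2+\pb^TG(\ub)-\ub^T\Hb\ub\big).
\]
This is at least \eqref{eq:Q} with $s=\|\ub\|$, $t=\|\pb\|$, $a=m$, $b=1$ and $c=\max\{\ell,\|\Hb\|\}$. Fix a sufficiently small $\varepsilon>0$. By equivalence of norms, there are $\alpha,\Lambda>0$ with $\langle\wb,\Phi(\wb)\rangle\ge3\alpha|\wb|^2$ and $|\Phi(\wb)|\le\Lambda|\wb|$ on $W$. Thus, for all small $\kappa>0$,
\begin{equation}\label{eq:contr}
|\wb-\kappa\Phi(\wb)|\le\sqrt{1-6\alpha\kappa+\Lambda^2\kappa^2}\;|\wb|\le(1-2\alpha\kappa)|\wb| .
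\end{equation}

\subsection{Convergence of CDC-DE}\label{app:ind}

Enlarge $K$ so that \eqref{eq:slow} and \eqref{eq:fast} hold with $|\cdot|$ in place of $\|\cdot\|$. Put $\theta=\alpha/K$ and $r=1-\alpha\kappa$. Let $\kappa$ be so small that \eqref{eq:contr} holds and
\[
\tfrac12\theta+NK\kappa(1+\theta)\le\theta r^N .
\]
This is possible because the two sides tend to $\theta/2$ and $\theta$ as $\kappa\to0$. Given any initial state, choose $M$ such that
\begin{equation}\label{eq:ind}
|\wb_k|\le Mr^k\qquad\text{and}\qquad e_k\le\theta Mr^k
\end{equation}
for $0\le k<N$. If $k\ge N$ and \eqref{eq:ind} holds at all earlier indices, then \eqref{eq:slow}, \eqref{eq:contr} and \eqref{eq:fast} give
\begin{align*}
|\wb_k|&\le(1-2\alpha\kappa+K\kappa\theta)Mr^{k-1}=Mr^k,\\
e_k&\le\big(\tfrac12\theta+NK\kappa(1+\theta)\big)Mr^{k-N}\le\theta Mr^k .
\end{align*}
So \eqref{eq:ind} holds for all $k$, which proves case a) with $\beta=r^2$.

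In case b), let $k$ be a multiple of $\tau$. Each filter error takes one step of \eqref{eq:pert} and then $\tau-1$ unperturbed steps. Using ii) of Definition~\ref{def:ST} twice,
\[
\|\sv_{k+\tau}\|\le\Gamma\rho^{\tau-1}\big(\Gamma\rho\|\sv_k\|+\|\del_k\|\big)\le\tfrac12\|\sv_k\|+\Gamma\|\del_k\| .
\]
Also $\wb_{k+1}=\dots=\wb_{k+\tau}$. Hence the subsequences $(\wb_{j\tau})_j$ and $(e_{j\tau})_j$ satisfy \eqref{eq:slow} and \eqref{eq:fast} with $N=1$. The same induction proves case b) with $\beta=r^{2/\tau}$.\hfill$\square$

\begin{remark}\rm
The scaled flooring compressor of \cite{ST} violates i), so it lies outside Definition~\ref{def:ST}. The proof covers it nevertheless. Suppose $\kappa_0=1$ and $\|\Cb(\sv,k)-\sv\|\le c\,\omega^k$ with $\omega\in(0,1)$. Then $\|\hat\yb_{i,k}-\yb_{i,k}\|\le c\,\omega^k$ and $\|\sv_{k+1}\|\le c\,\omega^k+\|\del_k\|$. So \eqref{eq:slow} and \eqref{eq:fast} hold for $e_k+\omega^k$ in place of $e_k$, once $(2nc+1)\omega^{N-1}\le\frac12$.\hfill$\square$
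\end{remark}

\section{Proof of Theorem \ref{thm:CE}}

We bring \eqref{eq:CE} into the form of Appendix~\ref{app:err}. Let $\Pi$ be the orthogonal projection onto $\ran\Lq$. The coupled constraint then reads $(\Ib-\Pi)(\Ab\xb-\bb)=\mathbf{0}$. Omitting the index $k$, define
\begin{align*}
\ub&=[\ub^1;\ub^2]=[\xb-\xo;\ \Pi\nub]\ \in\ U:=\R^{nd}\times\ran\Lq,\\
\pb&=[\pb^1;\pb^2]=[\eta\nabla F(\xo)+\Ab^T(\Ib-\Pi)\nub+\Ld\lamb;\ \bb-\Ab\xo-\Lq\zb],\\
G(\ub)&=[\Ld\ub^1+\eta D(\ub^1)+\Ab^T\ub^2;\ \Lq\ub^2-\Pi\Ab\ub^1],\\
\Hb&=\mathrm{blkdiag}\big(\Ab^T(\Ib-\Pi)\Ab+\Ld^2,\ \Lq^2\big).
\end{align*}
The kernel of the first block of $\Hb$ consists of the feasible directions of \eqref{eq:P2}, so $\pb^1$ is orthogonal to it as before. Feasibility of $\xo$ gives $\pb^2\in\ran\Lq$. Thus $\wb=[\ub;\pb]$ lies in $W=U\times\ran\Hb$, and $\Phi(\wb)=[G(\ub)+\pb;-\Hb\ub]$ maps $W$ into itself.

If every $\hat\yb$ in \eqref{eq:CE} is replaced by $\yb$, the increments of $\xb,\nub,\lamb,\zb$ are $\kappa$ times
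\[
-(\Ld\ub^1+\eta D(\ub^1)+\Ab^T\ub^2+\pb^1),\quad \Ab\ub^1-\Lq\ub^2-\pb^2,\quad \Ld\ub^1,\quad -\Lq\ub^2,
\]
respectively, and so the increment of $\wb$ is $-\kappa\Phi(\wb)$. The replacement changes each increment by at most a constant times $\kappa e_k$, where $e_k$ now sums all $4n$ filter errors. This gives \eqref{eq:slow} and \eqref{eq:fast} as before. The two compressors admit a common $N$, because \eqref{eq:rob} persists when $N$ is replaced by a multiple.

Finally, $\|G(\ub)\|\le\ell\|\ub\|$ for some $\ell$. The terms containing $\Ab$ cancel in $\ub^TG(\ub)$, so \eqref{eq:mono} gives $\ub^TG(\ub)\ge m\|\ub^1\|^2+\lambda_2\|\ub^2\|^2$ on $U$. No other properties of $G$ were used to prove \eqref{eq:contr}. Hence Appendix~\ref{app:ind} applies without change, in both cases a) and b).\hfill$\square$

\section{Proof of Proposition \ref{prop:DE}}

Take $d=3$, $q=2$, and two agents joined by an edge of weight $\frac12$. Let
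\[
f_1(\sv)=\tfrac12\|\sv\|^2+s^{(3)},\quad f_2(\sv)=\tfrac12\|\sv\|^2-s^{(3)},\quad
\Ab_i=\begin{bmatrix}0&2&0\\0&0&2\end{bmatrix},\quad \bb_i=\mathbf{0},
\]
so that $\xb^\ast=\mathbf{0}$. Let $\kappa_0=1$ and
\[
\Cb(\sv,k)=\begin{cases}
[-s^{(1)};s^{(2)};s^{(3)}],&\text{if }(s^{(2)},s^{(3)})\neq(0,0),\\
\sv,&\text{otherwise.}
\end{cases}
\]
Then $\|\Cb(\sv,k)\|=\|\sv\|$, and $T_k(\sv)$ equals $[2s^{(1)};0;0]$ on the first branch and $\mathbf{0}$ on the second. Hence $T_{k+1}\circ T_k=0$, and $\Cb$ is an ST compressor. No other $\kappa_0$ satisfies ii), since for $\kappa_0\ne1$ the first branch is invariant under $T_k$, which multiplies $s^{(1)}$ by $1+\kappa_0$ there.

Start from $\xb_{1,0}=-\xb_{2,0}=[1;1;0]$, with all other states zero, and fix any $\eta,\kappa>0$. Since $\Cb$ is odd and $\nabla f_2(-\sv)=-\nabla f_1(\sv)$, the states of agent 2 remain the negatives of those of agent 1. The Laplacian acts as the identity on such states, so we follow agent 1 only.

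\medskip
{\em Coordinates 2 and 3 keep the compressor on its first branch.} These coordinates are transmitted exactly, so their filter errors at time $k+1$ equal the increments of the states from $k$ to $k+1$. Put $p^{(2)}=2\nu^{(1)}+\lambda^{(2)}$ and $p^{(3)}=2\nu^{(2)}+\lambda^{(3)}+\eta$. For $j=2,3$, each round multiplies $[x^{(j)};p^{(j)}]$ by $\Ib-\kappa\mathbf{M}$, where
\[
\mathbf{M}=\begin{bmatrix}5+\eta&1\\-5&0\end{bmatrix},
\]
and the increment of $\lambda^{(j)}$ is one fifth of that of $p^{(j)}$. As $(5+\eta)^2>20$, the matrix $\mathbf{M}$ has two distinct nonzero real eigenvalues. Choose one of them, $\zeta$, with $\kappa\zeta\ne1$. A corresponding eigenvector is $[\zeta;-5]$.

The initial vectors for $j=2,3$ are $[1;0]$ and $[0;\eta]$, which span $\R^2$. So a fixed linear combination of the two sequences equals $(1-\kappa\zeta)^k[\zeta;-5]$, whose increments have no zero entry. Therefore, at every time $k\ge1$, each of the two filter errors is nonzero in coordinate 2 or 3. At time $0$ the filter errors are $[1;1;0]$ and $\mathbf{0}$. Thus every call of $\Cb$ negates the first coordinate.

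\medskip
{\em Coordinate 1 diverges.} In this coordinate the algorithm now reads
\begin{align*}
x_{k+1}&=(1-\kappa\eta)x_k-\kappa(\hat x_k+\hat\lambda_k),&\hat x_k&=2\hat x_{k-1}-x_k,\\
\lambda_{k+1}&=\lambda_k+\kappa\hat x_k,&\hat\lambda_k&=2\hat\lambda_{k-1}-\lambda_k,
\end{align*}
with $x_0=1$ and $\lambda_0=\hat x_{-1}=\hat\lambda_{-1}=0$. Passing to a hatted sequence multiplies the $z$-transform by $z/(2-z)$. Solving for the transform of $x_k$ gives, for large $|z|$,
\[
\sum_{k\ge0}x_kz^{-k}=\frac{z(z-1)(z-2)^2}{P(z)},
\]
where
\[
P(z)=(z-1+\kappa\eta)(z-1)(z-2)^2-\kappa z(z-1)(z-2)+\kappa^2z^2 .
\]
The four roots of $P$ have sum $6+\kappa-\kappa\eta$ and product $4(1-\kappa\eta)$. If all of them lay in the closed unit disk, the sum would force $\kappa\eta>2$, and the product would have modulus greater than $4$, a contradiction. So $P$ has a root with $|z|>1$. Since $P(2)=4\kappa^2\neq0$, this root is a pole of the transform. The transform of a bounded sequence is analytic in $|z|>1$, so $x_k$ is unbounded.\hfill$\square$

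\section{Proof of Proposition \ref{prop:CE}}

Take the same graph, $d=2$, $q=1$, $f_i(\sv)=\frac12\|\sv-[1;0]\|^2$, $\Ab_1=[1\ \ 1]$, $\Ab_2=[-1\ \ 1]$ and $\bb_i=0$. Then $\xb^\ast=[1;0]$. Put
\[
g_k=\Ab_1\xb_{1,k}-\Ab_2\xb_{2,k},\qquad v_k=\nub_{1,k}-\nub_{2,k},\qquad h_k=\zb_{1,k}-\zb_{2,k},
\]
and let $y_k=x^{(1)}_{1,k}+x^{(1)}_{2,k}$. With exact communication, CDC-CE of \cite{RWWS} gives
\begin{gather*}
y_{k+1}-y_k=-\kappa\big(v_k+\eta(y_k-2)+g_k\big),\\
v_{k+1}-v_k=\kappa(g_k+h_k),\qquad h_{k+1}-h_k=-\kappa v_k .
\end{gather*}
Suppose that $\xb_k\to\xo$, so that $y_k\to2$ and $g_k\to2$. The first equation gives $v_k\to-2$, and the second then gives $h_k\to-2$. The third then gives $v_k\to0$, a contradiction.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{AHU} K. J. Arrow, L. Hurwicz and H. Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.

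\bibitem{WE} J. Wang and N. Elia, ``A control perspective for centralized and distributed convex optimization,'' in \emph{Proceedings of the 50th IEEE Conference on Decision and Control and European Control Conference}, pp. 3800--3805, 2011.

\bibitem{WS} L. Wang and G. Shi, ``Distributed flow computing,'' arXiv:2612.34330, 2026.

\bibitem{QL} G. Qu and N. Li, ``On the exponential stability of primal-dual gradient dynamics,'' arXiv:1803.01825, 2018.

\bibitem{AS} S. A. Alghunaim and A. H. Sayed, ``Linear convergence of primal-dual gradient methods and their performance in distributed optimization,'' arXiv:1904.01196, 2019.

\bibitem{EXTRA} W. Shi, Q. Ling, G. Wu and W. Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM Journal on Optimization}, vol. 25, no. 2, pp. 944--966, 2015.

\bibitem{LEAD} X. Liu, Y. Li, R. Wang, J. Tang and M. Yan, ``Linear convergent decentralized optimization with compression,'' arXiv:2007.00232, 2020.

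\bibitem{Liao} Y. Liao, Z. Li, K. Huang and S. Pu, ``Compressed gradient tracking methods for decentralized optimization with linear convergence,'' arXiv:2103.13748, 2021.

\bibitem{Yi} X. Yi, S. Zhang, T. Yang, T. Chai and K. H. Johansson, ``Communication compression for distributed nonconvex optimization,'' arXiv:2201.03930, 2022.

\bibitem{ST} Z. Ren, L. Wang, X. Yi, X. Wang, D. Yuan, T. Yang, Z. Wu and G. Shi, ``Distributed optimization by network flows with spatio-temporal compression,'' arXiv:2409.00002, 2024.

\bibitem{RWWS} Z. Ren, L. Wang, Z. Wu and G. Shi, ``Linear convergence of distributed compressed optimization with equality constraints,'' arXiv:2503.02468, 2025.

\bibitem{GW} R. Geiselhart and F. R. Wirth, ``Relaxed ISS small-gain theorems for discrete-time systems,'' arXiv:1406.3224, 2014.

\bibitem{NOS} A. Nedi\'c, A. Olshevsky and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM Journal on Optimization}, vol. 27, no. 4, pp. 2597--2633, 2017.

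\bibitem{Carn} G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano and R. Carli, ``Timescale separation through the lens of operator theory,'' arXiv:2608.02443, 2026.

\bibitem{LHT} M. Lazar, W. P. M. H. Heemels and A. R. Teel, ``Lyapunov functions, stability and input-to-state stability subtleties for discrete-time discontinuous systems,'' \emph{IEEE Transactions on Automatic Control}, vol. 54, no. 10, pp. 2421--2425, 2009.

\bibitem{YHL} P. Yi, Y. Hong and F. Liu, ``Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and its application to economic dispatch of power systems,'' arXiv:1510.08579, 2015.

\end{thebibliography}

\end{document}
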